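\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\img}{\mathbf{i}}
\newcommand{\convd}{\overset{d}{\to}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A short proof of the central limit theorem for weakly dependent triangular arrays of random fields}
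\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Pan and Pan for non-stationary, $\eta$-weakly dependent triangular arrays of random fields, under the original hypotheses. The proof consists of one Taylor expansion and three applications of one elementary variance bound. It needs no covariance inequality for unbounded variables, no subsequence argument, and no count of configurations of four sites. The law of large numbers and the multivariate theorem follow in a few lines. As applications, we obtain a polynomial rate in the Wasserstein distance, and we show that the central limit theorem remains true if the coefficient between two pairs of sites merely tends to zero.
\end{abstract}

\section{Introduction}

Inference for spatio-temporal models rests on limit theorems for sums over growing regions of a lattice. In applications the summands are often non-stationary, their joint law changes with the sample size, and they may fail to be mixing. The main theorem of \citet{pan2024}, restated below as Theorem \ref{thm_clt}, is a central limit theorem (CLT) that allows all three features. Dependence is measured there by $\eta$-coefficients, in the framework of \citet{doukhan1999} and \citet{dedecker2007}. Our purpose is to give a simpler proof of that theorem.

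The closest earlier arguments all descend from \citet{stein1972}, who removed a neighbourhood of each summand from the sum and made a Taylor expansion. \citet{bolthausen1982} applied this idea to stationary mixing fields, \citet{jenish2009} extended his proof to non-stationary mixing arrays, and \citet{pan2024} adapted the latter to $\eta$-dependence. We know of no other proof under their hypotheses. \citet{kojevnikov2021} allow weak dependence on general networks, but assume more than four moments. \citet{liu2022} obtain Wasserstein bounds for stationary strongly mixing fields with at least three moments. Theorem \ref{thm_clt} asks only for a moment of some order $m>2$.

We keep Stein's expansion and Bolthausen's growing neighbourhoods, and we finish with a differential equation for the characteristic function, as in \citet{tikhomirov1980}. The simplification concerns the three parts that take up most of the existing proof.

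The first is the reduction to bounded variables. In \citet{pan2024} it uses a covariance inequality, a heredity result for weak dependence, several variance comparisons, a diagonal subsequence, and a theorem on iterated weak limits. We use the familiar device of cutting a variable into dyadic layers. Each layer is bounded, so the definition of $\eta$ applies to it directly, and the assumed decay rate is exactly what makes the resulting geometric series converge. The truncation level then grows with the sample size, and only one limit is taken.

The second is the variance of the quadratic form that arises in the expansion. The three proofs for random fields just described treat it as a sum over quadruples of sites. They count the quadruples according to their mutual distances, and control the clustered ones by a coefficient between one site and three. We treat the quadratic form as the sum of a new random field, whose correlation length is the radius of the neighbourhoods. The variance bound used for the layers then applies unchanged.

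The third is the identification of the limit, which uses a second normalising sequence and a weak convergence lemma of Bolthausen. We state the expansion as an approximate integration by parts, a standard form in Stein's method \citep{stein1986}. Its validity for the test function $h(x)=x$ identifies the variance, so neither tool is needed.

Section \ref{sec_wd} defines the coefficients and gives an example. Section \ref{sec_limit} states the limit theorems of Pan and Pan, and Section \ref{sec_app} states two refinements. Section \ref{sec_summary} is a summary. All proofs are in Appendix \ref{app}, and the proof of the CLT consists of Lemma \ref{lem} and Section \ref{proof_clt} alone.

We write $|U|_c$ for the cardinality of $U$, $\|\cdot\|_p$ for the $\bL^p$ norm, $\img$ for the imaginary unit, and $\vee$, $\wedge$ for maximum and minimum. Truncation at level $K$ is the map $T_K(x)=(-K)\vee(x\wedge K)$. The letter $C$ stands for finite constants that depend only on $d$ and on the exponents and bounds in the assumptions. In particular, they never depend on the row, the sites, a truncation level, or a radius.

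\section{Weakly dependent triangular arrays of random fields}\label{sec_wd}

Let $\rho$ be the distance on $\bR^d$ given by the maximum norm or by any other norm.

\begin{assumption}\label{ass_lattice}
The set $D\subset\bR^d$ is countably infinite, and distinct points of $D$ are at distance at least one.
\end{assumption}

Throughout, $(D_n)_{n\ge1}$ are finite subsets of $D$ with $|D_n|_c\to\infty$, and $\{X_{i,n}:i\in D_n,n\ge1\}$ is an array of random variables, real-valued unless stated otherwise. No condition is placed on the shape of $D_n$.

\subsection{Weak dependence}

As in \citet{dedecker2007} and \citet{pan2024}, the Lipschitz constant $\lip(f)$ of a function of several variables refers to the distance $\sum_j|x_j-y_j|$.

\begin{definition}
The coefficient $\bar\eta_{u,v}(r)$ is the smallest constant such that
\begin{equation}\label{eta}
\bigl|\cov\bigl(f((X_{i,n})_{i\in U}),g((X_{j,n})_{j\in V})\bigr)\bigr|
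\le\bigl(u\|g\|_\infty\lip(f)+v\|f\|_\infty\lip(g)\bigr)\,\bar\eta_{u,v}(r)
\end{equation}
for all $n$, all bounded Lipschitz $f$ and $g$, and all $U,V\subset D_n$ with $|U|_c=u$, $|V|_c=v$ and $\rho(U,V)\ge r$. We put $\bar\eta_{\infty,1}(r)=\sup_u\bar\eta_{u,1}(r)$.
\end{definition}

\begin{remark}
Replacing $f$ by $f-f(0)$ in the covariance shows that $\bar\eta_{u,v}(r)\le2\sup_{n,i}\E|X_{i,n}|$. So when first moments are bounded, $\bar\eta_{u,v}(r)=\bigO(r^{-a})$ implies $\bar\eta_{u,v}(r)\le Cr^{-a}$ for every $r\ge1$. The same holds for $\bar\eta_{\infty,1}$.
\end{remark}

\subsection{A moving average with a random coefficient}\label{sec_example}

The next example shows why a proof of the CLT has to look at pairs of sites. Let $D=\mathbb Z$ and $D_n=\{1,\dots,n\}$. Let $(\varepsilon_i)$ be independent standard normal variables, let $\tau$ be an independent fair sign, and set $X_{i,n}=\varepsilon_i+\tau\varepsilon_{i+1}$. Then:
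\begin{enumerate}
\item[(i)] $\bar\eta_{\infty,1}(r)=0$ for $r\ge2$;
\item[(ii)] $\sum_{i\in D_n}X_{i,n}$ has variance $2n$, but after standardisation it has a non-Gaussian limit.
\end{enumerate}
Both statements are verified in Section \ref{proof_example}.

\section{Asymptotic theory}\label{sec_limit}

The results in this section are Theorem 1, Theorem 2 and Corollary 2.1 of \citet{pan2024}. We begin with the law of large numbers.

\begin{assumption}\label{ass_p}
$\sup_n\sup_{i\in D_n}\E|X_{i,n}|^p<\infty$ for some $p>1$.
\end{assumption}

\begin{assumption}\label{ass_lln}
$\bar\eta_{1,1}(r)=\bigO(r^{-\alpha})$ for some $\alpha>d$.
\end{assumption}

\begin{theorem}\label{thm_lln}
Under Assumptions \ref{ass_lattice}, \ref{ass_p} and \ref{ass_lln}, $|D_n|_c^{-1}\sum_{i\in D_n}(X_{i,n}-\E X_{i,n})\to0$ in $\bL^1$.
\end{theorem}

For the CLT, write $S_n=\sum_{i\in D_n}X_{i,n}$ and $\sigma_n^2=\var(S_n)$.

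\begin{assumption}\label{ass_m}
$\sup_n\sup_{i\in D_n}\E|X_{i,n}|^m<\infty$ for some $m>2$.
\end{assumption}

\begin{assumption}\label{ass_eta}
There are $\alpha>\frac{m-1}{m-2}d$ and $\beta>2d$ such that
\begin{enumerate}
\item[(a)] $\bar\eta_{u,v}(r)=\bigO(r^{-\alpha})$ whenever $u+v\le4$;
\item[(b)] $\bar\eta_{\infty,1}(r)=\bigO(r^{-\beta})$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass_var}
$\liminf_{n\to\infty}\sigma_n^2/|D_n|_c>0$.
\end{assumption}

\begin{theorem}\label{thm_clt}
If the $X_{i,n}$ have mean zero and Assumptions \ref{ass_lattice} and \ref{ass_m}--\ref{ass_var} hold, then
\[
\sigma_n^{-1}S_n\convd\mathcal N(0,1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let the $X_{i,n}$ be centred random vectors in $\bR^q$ that satisfy Assumptions \ref{ass_lattice}, \ref{ass_m} and \ref{ass_eta}, with $|\cdot|$ the Euclidean norm. If the smallest eigenvalue of $\Sigma_n=\var(S_n)$ satisfies $\liminf_n\lambda_{\min}(\Sigma_n)/|D_n|_c>0$, then $\Sigma_n^{-1/2}S_n\convd\mathcal N(0,I_q)$.
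\end{corollary}

\section{Two applications of the argument}\label{sec_app}

The inequalities for $\alpha$ and $\beta$ in Assumption \ref{ass_eta} say precisely that the first two of the following exponents are positive:
\begin{equation}\label{exponents}
\delta=\frac12\Bigl(m-2-\frac{(m-1)d}{\alpha}\Bigr),\qquad
\kappa=\frac{\beta-2d}{2(\beta+d)},\qquad
\gamma=\frac{\kappa\delta}{2+\delta}.
\end{equation}
Since our proof extracts no subsequences, it gives a rate of convergence. We do not claim that the rate is optimal.

\begin{proposition}\label{prop_rate}
Under the hypotheses of Theorem \ref{thm_clt}, with $Z\sim\mathcal N(0,1)$,
\[
\sup_{\lip(g)\le1}\bigl|\E g(S_n/\sigma_n)-\E g(Z)\bigr|=\bigO\bigl(|D_n|_c^{-\gamma}\bigr).
\]
\end{proposition}

The coefficient $\bar\eta_{2,2}$ enters the proof at a single point. A few more lines at that point remove the need for any rate.

\begin{proposition}\label{prop_weak}
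Theorem \ref{thm_clt} remains true if Assumption \ref{ass_eta}(a) is required only for $u=v=1$, provided that $\bar\eta_{2,2}(r)\to0$ as $r\to\infty$.
\end{proposition}

\begin{remark}
For $m\ge3$ the condition on $\bar\eta_{1,1}$ follows from (b), so all of (a) can be replaced by $\bar\eta_{2,2}(r)\to0$. By Section \ref{sec_example}, this last condition cannot be dropped. The same division of roles appears in \citet{dedecker1998} for stationary fields: a condition on one site against the distant field gives a mixture of normal laws, and a separate ergodicity-type condition makes the variance constant.
\end{remark}

\section{Summary}\label{sec_summary}

One variance bound controls the three sums that occur in the CLT of Pan and Pan: the dyadic layers, the sums over neighbourhoods, and the quadratic form in Stein's expansion. Together with the expansion, this proves the theorem under its original hypotheses. The argument also gives a polynomial rate and allows a weaker condition on pairs of sites.

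\appendix

\section{Proofs of the lemma, theorems, and propositions}\label{app}

We drop the subscript $n$ from random variables and from $\sigma_n$, and write $N=|D_n|_c$. Sums over sites run over $D_n$ unless another range is shown.

The open balls of radius $1/2$ around the points of $D$ are disjoint. Comparing volumes gives
\begin{equation}\label{ball}
|\{j\in D:\rho(i,j)<R\}|_c\le(2R+1)^d\le(3R)^d,\qquad R\ge1.
\end{equation}

\begin{lemma}\label{lem}
Let $a>d$, $R\ge1$, and let $U\subset D$ be finite. Suppose that $(Y_i)_{i\in U}$ satisfies
\[
\var(Y_i)\le A,\qquad
|\cov(Y_i,Y_j)|\le A\bigl(R/\rho(i,j)\bigr)^{a}\quad\text{whenever }\rho(i,j)\ge R.
\]
Then $\var(\sum_{i\in U}Y_i)\le CAR^d|U|_c$, where $C$ depends only on $a$ and $d$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|\cov(Y_i,Y_j)|\le A$ for all $i,j$. It is therefore enough to note that, by \eqref{ball} applied to the shells $2^sR\le\rho(i,j)<2^{s+1}R$,
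\begin{equation}\label{shell}
\sum_{j\in D}\Bigl(1\vee\frac{\rho(i,j)}R\Bigr)^{-a}
\le(3R)^d+\sum_{s\ge0}(3\cdot2^{s+1}R)^d\,2^{-sa}\le CR^d,
\end{equation}
and to sum over $i\in U$.
\end{proof}

\subsection{Verification of the example in Section \ref{sec_example}}\label{proof_example}

Given $\tau$ and $(\varepsilon_k)_{k\ne i,i+1}$, the variable $X_i$ has law $\mathcal N(0,2)$. Hence $X_i$ is independent of $(X_j)_{|j-i|\ge2}$, which proves (i). Next, $S=\varepsilon_1+(1+\tau)\sum_{i=2}^n\varepsilon_i+\tau\varepsilon_{n+1}$, so $\sigma^2=2n$. Thus $S/\sigma$ converges in law to $(1+\tau)Z/\sqrt2$, with $Z$ standard normal and independent of $\tau$. This limit has an atom of mass $1/2$ at zero, which proves (ii).

\subsection{Proof of Theorem \ref{thm_lln}}

Let $K\ge1$. By \eqref{eta}, Lemma \ref{lem} applies to $Y_i=T_K(X_i)$ with $a=\alpha$, $A=CK^2$ and $R=1$. Also $\E|X_i-T_K(X_i)|\le K^{1-p}\E|X_i|^p$. Therefore
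\[
\Bigl\|N^{-1}\sum_i(X_i-\E X_i)\Bigr\|_1\le CKN^{-1/2}+CK^{1-p},
\]
and the right side tends to zero for $K=N^{1/(2p)}$.\qed

\subsection{Proof of Theorem \ref{thm_clt}}\label{proof_clt}

By Assumption \ref{ass_var}, we may take $n$ so large that $N\le C\sigma^2$. Lemma \ref{lem} will always be used with $a=\alpha>d$. Fix a level $K\ge1$ and a radius $r\ge1$, to be chosen at the end, and define
\[
\xi_i=T_K(X_i)-\E T_K(X_i),\qquad
B_i=\{j\in D_n:\rho(i,j)<r\},\qquad
L_i=\sum_{j\in B_i}\xi_j,
\]
\[
W=\frac1\sigma\sum_i\xi_i,\qquad
\Gamma=\frac1{\sigma^2}\sum_i\xi_iL_i,\qquad
\epsilon=K^2\bigl(r^dN^{-1/2}+Nr^{-\beta}\bigr).
\]
Each $\xi_i$ is a centred $1$-Lipschitz function of $X_i$, bounded by $2K$, with $\E\xi_i^2\le\E X_i^2\le C$. By \eqref{eta}, Lemma \ref{lem} applies to $(\xi_j)_{j\in B_i}$ with $A=CK$ and $R=1$. Since $|B_i|_c\le(3r)^d$, this gives
\begin{equation}\label{local}
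\E L_i^2\le CKr^d.
\end{equation}

\begin{claim}\label{clm_trunc}
$\|S/\sigma-W\|_2\le CK^{-\delta}$, with $\delta>0$ as in \eqref{exponents}.
\end{claim}

\begin{proof}
For $M\ge1$, the layer $\Delta_M=T_{2M}-T_M$ is $1$-Lipschitz and satisfies $|\Delta_M(x)|\le M\mathbf 1\{|x|>M\}$. Markov's inequality and \eqref{eta} give
\[
\E\Delta_M(X_i)^2\le CM^{2-m},\qquad
|\cov(\Delta_M(X_i),\Delta_M(X_j))|\le CM\rho(i,j)^{-\alpha}\quad(i\ne j).
\]
Lemma \ref{lem}, with $A=CM^{2-m}$ and $R=M^{(m-1)/\alpha}$, yields $\var(\sum_i\Delta_M(X_i))\le CNM^{-2\delta}$. Now $X_i-T_K(X_i)=\sum_{s\ge0}\Delta_{2^sK}(X_i)$ in $\bL^2$, and $\E X_i=0$. By Minkowski's inequality,
\[
\|S-\sigma W\|_2\le C\sqrt N\sum_{s\ge0}(2^sK)^{-\delta}\le C\sigma K^{-\delta}.\qedhere
\]
\end{proof}

\begin{claim}\label{clm_var}
$\var(\Gamma)\le C\epsilon^2$.
\end{claim}

\begin{proof}
Put $Y_i=\xi_iL_i$. By \eqref{local}, $\E Y_i^2\le CK^3r^d$. Moreover, $Y_i$ is a sum of at most $(3r)^d$ products $\xi_i\xi_j$. Each is a function of the variables at one or two sites of $B_i$, bounded by $4K^2$ and $4K$-Lipschitz. If $\rho(i,k)\ge3r$, then $\rho(B_i,B_k)\ge\rho(i,k)/3$, so \eqref{eta}, Assumption \ref{ass_eta}(a) and $\alpha>d$ give
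\[
|\cov(Y_i,Y_k)|\le CK^3r^{2d}\rho(i,k)^{-\alpha}\le CK^3r^d\bigl(3r/\rho(i,k)\bigr)^\alpha.
\]
Lemma \ref{lem}, with $A=CK^3r^d$ and $R=3r$, yields $\var(\Gamma)\le CK^3r^{2d}N\sigma^{-4}\le C\epsilon^2$.
\end{proof}

\begin{claim}\label{clm_parts}
If $h:\bR\to\bR$ is differentiable with $|h'|\le1$ and $\lip(h')\le1$, then
\[
\bigl|\E[Wh(W)-\Gamma h'(W)]\bigr|\le C\epsilon.
\]
\end{claim}

\begin{proof}
With $W_i=W-L_i/\sigma$ we have the identity
\[
Wh(W)-\Gamma h'(W)
=\frac1\sigma\sum_i\xi_i\Bigl[h(W)-h(W_i)-\frac{L_i}\sigma h'(W)\Bigr]
+\frac1\sigma\sum_i\xi_ih(W_i).
\]
By Taylor's formula, the bracket has modulus at most $L_i^2/(2\sigma^2)$. By \eqref{local}, the first term therefore has $\bL^1$ norm at most $CK^2r^dN\sigma^{-3}\le C\epsilon$.

In the second term, $h(W_i)-h(0)$ is a function of at most $N$ variables $X_j$, all with $\rho(i,j)\ge r$. This function is bounded by $2KN/\sigma$ and is $\sigma^{-1}$-Lipschitz. Since $\xi_i$ is centred, \eqref{eta} gives
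\[
|\E[\xi_ih(W_i)]|=|\cov(h(W_i)-h(0),\xi_i)|\le4KN\sigma^{-1}\bar\eta_{\infty,1}(r).
\]
By Assumption \ref{ass_eta}(b), the mean of the second term has modulus at most $CKN^2\sigma^{-2}r^{-\beta}\le C\epsilon$.
\end{proof}

Claim \ref{clm_parts} with $h(x)=x$ gives $|\E\Gamma-\E W^2|\le C\epsilon$. Since $\|S/\sigma\|_2=1$, Claim \ref{clm_trunc} gives $|\E W^2-1|\le CK^{-\delta}$. With Claim \ref{clm_var}, these imply $\E|\Gamma-1|\le C(\epsilon+K^{-\delta})$. Hence, for every $h$ as in Claim \ref{clm_parts},
\begin{equation}\label{stein}
\bigl|\E[Wh(W)-h'(W)]\bigr|\le C(\epsilon+K^{-\delta}).
\end{equation}
Now choose $r=N^{3/(2\beta+2d)}$ and $K=N^{\kappa/(2+\delta)}$. By \eqref{exponents}, $r^dN^{-1/2}=Nr^{-\beta}=N^{-\kappa}$, so $\epsilon=2N^{-\gamma}$ and $K^{-\delta}=N^{-\gamma}$.

Let $\varphi(t)=\E e^{\img tW}$. Applying \eqref{stein} to the real and imaginary parts of $x\mapsto e^{\img tx}/(1+t^2)$ gives $|\varphi'(t)+t\varphi(t)|\le C(1+t^2)N^{-\gamma}$. So for each fixed $t$,
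\[
e^{t^2/2}\varphi(t)-1=\int_0^te^{s^2/2}\bigl(\varphi'(s)+s\varphi(s)\bigr)\,ds\longrightarrow0.
\]
By L\'evy's continuity theorem, $W\convd\mathcal N(0,1)$. By Claim \ref{clm_trunc}, $S/\sigma$ has the same limit.\qed

\subsection{Proof of Corollary \ref{cor}}

Because $\Sigma_n/N$ need not converge, we project on directions that depend on $n$; see \citet{biscio2018} on this point. Fix a unit vector $c$, and for large $n$ put $c_n=\Sigma_n^{-1/2}c/|\Sigma_n^{-1/2}c|$. The map $x\mapsto c_n^\top x$ is linear and $1$-Lipschitz, so the scalar array $c_n^\top X_{i,n}$ satisfies Assumptions \ref{ass_m} and \ref{ass_eta}. Its sum has variance at least $\lambda_{\min}(\Sigma_n)$, and its standardised sum is $c^\top\Sigma_n^{-1/2}S_n$. Theorem \ref{thm_clt} and the Cram\'er--Wold theorem give the result.\qed

\subsection{Proof of results in Section \ref{sec_app}}

\subsubsection{Proof of Proposition \ref{prop_rate}}

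We use the following standard fact \citep[Lemma 2.4]{chen2011}. If $\lip(g)\le1$, then the equation $h'(x)-xh(x)=g(x)-\E g(Z)$ has a solution with $|h'|\le\sqrt{2/\pi}$ and $\lip(h')\le2$. Applying \eqref{stein} to $h/2$, with $r$ and $K$ as above, gives $|\E g(W)-\E g(Z)|\le CN^{-\gamma}$. Claim \ref{clm_trunc} gives $|\E g(S/\sigma)-\E g(W)|\le CN^{-\gamma}$.\qed

\subsubsection{Proof of Proposition \ref{prop_weak}}

The bound \eqref{local} and Claims \ref{clm_trunc} and \ref{clm_parts} involve only $\bar\eta_{1,1}$ and $\bar\eta_{\infty,1}$, so only Claim \ref{clm_var} has to be replaced. Keep $r=N^{3/(2\beta+2d)}$, and put $\omega=\max_{u,v\le2}\bar\eta_{u,v}(r)$, which tends to zero.

Let $\rho(i,k)\ge3r$, $j\in B_i$ and $l\in B_k$, and write $b=|\cov(\xi_i\xi_j,\xi_k\xi_l)|$. Clearly $b\le CK^4$, and \eqref{eta} gives $b\le CK^4\omega$. Since $\xi_i$ is centred, we also have
\[
b=\bigl|\cov\bigl(\xi_j(\xi_k\xi_l-\E[\xi_k\xi_l]),\,\xi_i\bigr)\bigr|.
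\]
If $j\ne i$, then $\rho(i,\{j,k,l\})=\rho(i,j)$, and Assumption \ref{ass_eta}(b) applies to this covariance. So in all cases $b\le CK^4(1\vee\rho(i,j))^{-\beta}$, and by symmetry $b\le CK^4(1\vee\rho(k,l))^{-\beta}$. Fix $\theta\in(d/\beta,1/2)$. A weighted geometric mean of the bounds gives
\[
b\le CK^4\omega^{1-2\theta}(1\vee\rho(i,j))^{-\beta\theta}(1\vee\rho(k,l))^{-\beta\theta}.
\]
Summing over $j$ and $l$ by \eqref{shell}, with $a=\beta\theta>d$ and $R=1$, we get $|\cov(Y_i,Y_k)|\le CK^4\omega^{1-2\theta}$.

At most $CNr^d$ pairs $(i,k)$ have $\rho(i,k)<3r$. For these, $|\cov(Y_i,Y_k)|\le CK^3r^d$ by the Cauchy--Schwarz inequality. Hence $\var(\Gamma)\le C\epsilon^2+CK^4\omega^{1-2\theta}$. It follows that \eqref{stein} holds with right side $C(K^2\zeta+K^{-\delta})$, where $\zeta=N^{-\kappa}+\omega^{1/2-\theta}\to0$. This right side tends to zero for $K=1\vee\zeta^{-1/3}$, and the proof ends as in Section \ref{proof_clt}.\qed

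\end{document}
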